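# Adaptivity Saves a Factor of at Most log² n in Symmetric Group Testing, and This Is Tight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a set of $n$ items with an unknown subset $I$ of defective items. A group test reveals whether a chosen subset of $X$ meets $I$. Call a problem about $I$ *symmetric* if renaming the items renames the correct outputs accordingly. Estimating $|I|$ and finding some or all of the defective items are examples. We ask how much adaptivity can save on such a problem, for randomized algorithms and the worst-case number of tests.

We show that a single random set of $O(s\log^2 n)$ non-adaptive tests simulates every adaptive algorithm with $s$ tests, for every symmetric problem, at the cost of an arbitrarily small constant increase in the error. The factor $\log^2 n$ is optimal. We construct a symmetric problem that is solved with error $1/10$ by $s=\lfloor n^{1/10}\rfloor$ adaptive tests, but needs $\Omega(s\log^2 n)$ non-adaptive tests even with error $1/3$. The largest gap we know of in earlier work is $\Theta(\log n)$.

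More generally, for $C\log\log n\le s\le n^{1/10}$, where $C$ is a constant, the largest overhead is $\log s\log n$ up to a factor of $O(\log\log n)$. If $|I|$ is known to within a factor of $4$, the largest overhead over all $s$ is $\Theta(\log n)$.

## 1 Introduction

Let $X=[n]$ be a set of items, let $I\subseteq X$ be the defective ones, and let $d=|I|$. A *test* is a set $Q\subseteq X$. Its answer is $1$ if $Q$ meets $I$ and $0$ otherwise. The model goes back to Dorfman [10]; see [11] for its history and uses. An *adaptive* algorithm may choose each test after seeing the earlier answers. A *non-adaptive* algorithm fixes all its tests in advance.

The two kinds of randomized algorithms have been compared one problem at a time.

- Estimating $d$ to within a constant factor takes $\Theta(\log\log n)$ adaptive tests [6,12] and $O(\log n)$ non-adaptive tests [3,9]. The non-adaptive lower bound $\Omega(\log n/\log\log n)$ of [3,17] was improved by Bshouty [4] to $\Omega(\log n/\log^{[k]}n)$ for every constant $k$, where $\log^{[k]}$ is the $k$-fold logarithm. Bshouty, Cheung, Harcos, Hatami and Ostuni [7] then proved $\Omega(\log n)$.
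- Finding $\ell$ defective items when $d$ is unknown takes $\Theta(\ell\log(n/\ell))$ adaptive tests [8] and $\Theta(\ell\log^2(n/\ell))$ non-adaptive tests [5]. The gap is up to $\log n$.
- Finding all the defective items when $d=n/\log n$ is known has a gap of order $\log n/\log\log n$ [2,14].

The key step in [4] is to rename the items by a random permutation. This step is available for every problem that does not depend on the names of the items, and all three problems above are of this kind. This suggests a question: *does symmetry alone limit the power of adaptivity, and if so, what is the largest possible gap?*

Some assumption is needed. Suppose the first $\frac12\log n$ items spell the name of another item, and the task is to decide whether that item is defective. Then $O(\log n)$ adaptive tests suffice, while the one-way communication bound for indexing forces $\Omega(\sqrt n)$ non-adaptive tests. For queries to single items, symmetry is known to limit adaptivity [1,13]. Those arguments rely on each query touching one position, whereas one group test can touch all $n$ items.

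We answer the question. Let
$$L=\log s\cdot\log\frac{2\log n}{\log s},\qquad\text{so that } L\le 2\log n .$$
The table gives the largest number of non-adaptive tests needed by a symmetric problem that has an adaptive algorithm with $s$ tests. The adaptive error is $1/10$ and the non-adaptive error is $1/3$.

| | Upper bound, $2\le s\le n$ | Lower bound, $C\log\log n\le s\le n^{1/10}$ |
|---|---|---|
| $d$ unknown | $O(sL\log n)$ | $\Omega(s\log s\log n)$ |
| $d$ known within a factor of $4$ | $O(sL)$ | $\Omega(s\log s)$ |

For $s=n^{\Omega(1)}$ the two columns match, so the largest gaps are $\Theta(\log^2n)$ and $\Theta(\log n)$. The tests in the upper bound depend neither on the problem nor on the adaptive algorithm. The problem in the lower bound is constructed for the purpose.

Section 1.1 describes the techniques and Section 2 gives the definitions. Sections 3 and 4 prove the upper and lower bounds.

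### 1.1 Old and New Techniques

**Old Techniques.** We use four known ideas.

- A random permutation makes the defective set uniform among the sets of its size [4].
- An algorithm for known $d$ can be run for all dyadic guesses at once, with an estimator selecting the right copy [8].
- The entropy of the answer to one test, summed over all dyadic values of $d$, is bounded [5].
- Revealing a random set of coordinates makes the remaining ones nearly pairwise independent. This is the pinning lemma of [15,16].

**New Technique for the Upper Bound.** We choose the permutation *after* seeing the answers. An adaptive test can be answered by going through its items until the first defective appears. So $s$ tests uncover at most $s$ defectives. By symmetry it does not matter which unexamined item is examined next, and these may as well be the first $s$ defectives in a fixed order. Those can be found non-adaptively.

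To get $L$ in place of $\log n$, we locate the real defectives only roughly and invent their exact positions. A counting argument shows that only a few of the invented positions matter to high precision. At the end we choose a permutation that carries the real defectives to the places where the simulation needs them.

**New Technique for the Lower Bound.** Take a bipartite graph with $q$ vertices on each side, attach items to its edges, and test the items at each vertex. With $2q$ tests we find a set of vertices on which the defectives form almost a matching, without learning the matching. Our problem asks for such an output, for a graph that is selected by a precise estimate of $d$.

An adaptive algorithm estimates $d$ and then handles one graph. A non-adaptive algorithm must in effect handle many, because we can add defectives of our own and recompute its answers. Given the answers, two items at the same vertex tend to exclude each other. The pinning lemma bounds the total amount of such exclusion, so the graphs must share much of it. For independent random graphs this is possible only if many defectives have each been located to $\Omega(\log q)$ bits. Hence every scale of $d$ costs $\Omega(q\log q)$ bits.

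## 2 Definitions and Notation

A *problem* consists of a set $\mathcal O$ of outputs and a relation $\mathcal P\subseteq 2^X\times\mathcal O$. The output $o$ is *correct* for $I$ if $(I,o)\in\mathcal P$, and every $I$ has a correct output. The problem is *symmetric* if the permutations of $X$ act on $\mathcal O$ and
$$(I,o)\in\mathcal P\iff(\phi(I),\phi(o))\in\mathcal P\qquad\text{for every permutation }\phi.$$
A promise on $|I|$ is expressed by accepting every output when the promise fails.

A randomized algorithm solves $\mathcal P$ *with error $\delta$* if, for every $I$, its output is correct with probability at least $1-\delta$. It *makes $s$ tests* if it never makes more than $s$. Running time is not restricted. For an integer $D\in[n]$, solving $\mathcal P$ *at the known scale $D$* means that correctness is required only when $D/4\le|I|\le4D$.

We write $\log$ for $\log_2$. Entropy $\mathrm H$ and mutual information $\mathrm{MI}$ are measured in nats. The main random objects are in bold.

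**Lemma 1.** *Let $d\ge1$ and $0<\epsilon,\delta\le 1/2$. Each of the following algorithms succeeds with probability at least $1-\delta$.*

1. *([3,9]; see [8, Lemma 4].) A non-adaptive algorithm with $O(\log(1/\delta)\log n)$ tests that returns $\hat d$ with $d/2<\hat d<2d$.*
2. *([6, Theorem 9].) An adaptive algorithm with $O(\log\log n+\epsilon^{-2}\log(1/\delta))$ tests that returns $\hat d$ with $|\hat d-d|\le\epsilon d$.*

The next lemma is standard.

**Lemma 2.** *Suppose at most $m\geq1$ of $N$ given disjoint sets meet $I$, and let $0<\epsilon\le1/2$. With probability at least $1-\epsilon$, these sets can be identified by $O(m\log(N/\epsilon))$ non-adaptive tests.*

*Proof.* Put each set into each test independently with probability $1/(m+1)$. Report the sets that lie in no test with answer $0$. A set that misses $I$ is excluded by a given test with probability at least $1/(e(m+1))$. A union bound finishes the proof. ∎

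## 3 The Upper Bound

In this section we prove the following.

**Theorem 1.** *Let $0<\eta<1$ be a constant and let $2\le s\le n$. There is a random set $\mathcal Q$ of $O(sL\log n)$ tests, whose distribution depends only on $n,s,\eta$, with the following property. If a symmetric problem is solved with error $\delta$ by an adaptive algorithm that makes $s$ tests, then it is solved with error $\delta+\eta$ by a non-adaptive algorithm whose tests are $\mathcal Q$.*

*At a known scale $D$, the same holds with $O(sL)$ tests, whose distribution also depends on $D$.*

We first work at a known scale $D$. Let $\mathcal A$ be the adaptive algorithm. We rename the items by a uniformly random permutation and undo the renaming in the output. We may therefore assume that the defective set $\mathbf I$ is a uniformly random $d$-set, for some unknown $d\in[D/4,4D]$.

Put $\epsilon=\eta/20$ and $u=\lceil\epsilon n/(sD)\rceil$. Cut $X$ into consecutive *cells* $C_1,C_2,\dots$ of size $u$, where the last may be shorter. A cell is *occupied* if it contains a defective. It is *bad* if it contains two or more, or if it is occupied and has size less than $u$.

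### 3.1 Scanning an Adaptive Algorithm

The following procedure answers the tests of $\mathcal A$ on a defective set $J$. It opens disjoint cells $B_1,B_2,\dots$ with $|B_i|=|C_i|$. Initially no item is open.

> **Algorithm 1 (the scan).** To answer a test $Q$:
>
> 1. Go through the occupied open cells in the order in which they were opened. Ask for each whether its defective lies in $Q$. At the first yes, answer $1$.
> 2. Otherwise, while $Q$ has an unopened item, do the following.
>    - List the unopened items of $Q$ and then the other unopened items, each in increasing order. Let the next cell $B_i$ consist of the first $|C_i|$ of them.
>    - Open $B_i$ and read $|B_i\cap J|$. If $B_i$ is bad, abort.
>    - If $B_i$ is occupied, ask whether its defective lies in $Q$. If yes, answer $1$.
> 3. If the loop ends without an answer, answer $0$.

The answers are correct. If a newly opened occupied cell replies no, then it contains an item outside $Q$, so all of $Q$ is open and the loop ends. Thus each test opens at most one occupied cell, and no cell is opened after the $s$th occupied one.

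The *record* $\rho$ of a scan consists of the seed of $\mathcal A$, the counts read, and the replies. Suppose the scan does not abort. Then $\rho$ determines:

- the output $o(\rho)$ of $\mathcal A$;
- the number $k\le s$ of occupied open cells;
- for $j\le k$, the set $A_j$ of items of the $j$th occupied cell that agree with all replies about that cell;
- the set $R$ of unopened items.

For this seed, the $d$-sets with record $\rho$ are exactly the members of
$$\mathrm{Box}(\rho)=\{J:\ |J|=d,\ J\subseteq A_1\cup\dots\cup A_k\cup R,\ |J\cap A_j|=1\text{ for all }j\}.$$

The *simulated scan* is Algorithm 1 with two changes. It reads $|C_i\cap\mathbf I|$ in place of $|B_i\cap J|$. It also pretends that the defective of the $j$th occupied cell is the $\boldsymbol\xi_j$th item of that cell, where $\boldsymbol\xi_1,\dots,\boldsymbol\xi_s$ are independent and uniform in $[u]$.

**Lemma 3.** *Every record that does not abort has the same probability in the simulated scan as in the scan of a uniformly random $d$-set.*

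*Proof.* Fix the seed. In the scan of a random $d$-set, the probability of $\rho$ is $\prod_j|A_j|\cdot\binom{|R|}{d-k}/\binom nd$. In the simulated scan, the counts agree with $\rho$ with probability $u^k\binom{|R|}{d-k}/\binom nd$. Independently, the $\boldsymbol\xi_j$ agree with $\rho$ with probability $\prod_j(|A_j|/u)$. ∎

For $1\le t\le s$, let
$$\ell_t=\frac st\log(t+1)+\log\frac{2s}{\epsilon}.$$

**Lemma 4.** *With probability at least $1-\epsilon$, the simulated scan either aborts or has, for every $t$, fewer than $t$ sets $A_j$ of size less than $u2^{-\ell_t}$.*

*Proof.* Fix $S\subseteq[s]$ with $|S|=t$. Condition on the seed, on $\mathbf I$, and on $\boldsymbol\xi_j$ for all $j\notin S$. The record is then determined by naming, for each test, the index $j\in S$ whose cell replied yes, if there is one. So at most $(t+1)^s$ records are possible.

A record that does not abort and has $S\subseteq[k]$ has conditional probability at most $\prod_{j\in S}(|A_j|/u)$. Hence the probability that all the $A_j$ with $j\in S$ exist and have size less than $u2^{-\ell_t}$ is at most
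$$(t+1)^s2^{-t\ell_t}=(\epsilon/2s)^t .$$
There are at most $s^t$ choices of $S$, and $\sum_{t\ge1}(\epsilon/2)^t\le\epsilon$. ∎

### 3.2 The Non-Adaptive Algorithm

Let $K=68/\eta$. For each power of two $t\le s$, let $X_t$ be the shortest initial union of cells that has at least $Ktn/D$ items. If there is none, let $X_t=X$. Split each cell of $X_t$ into as few *blocks* as possible of size at most
$$u_t=\max\{1,\lfloor u2^{-\ell_t}\rfloor\}.$$
Apply Lemma 2 to these blocks, with $m=10Kt$ and failure probability $\epsilon/s$. These are all the tests.

**Lemma 5.** *The number of tests is $O(sL)$. With probability at least $1-\eta/2-9\epsilon$, all of the following hold.*

1. *None of the first $s$ occupied cells $C_i$ is bad.*
2. *For every power of two $t\le s$, either $X_t=X$ or $|\mathbf I\cap X_t|\ge2t$.*
3. *For every such $t$, the blocks of $X_t$ that meet $\mathbf I$ are correctly identified.*

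*Proof.* The set $X_t$ has at most $Kts/\epsilon+1$ cells, and each has $O(2^{\ell_t})$ blocks. There are also at most $n$ blocks in total. Since $\log s\le\min\{\ell_t,\log n\}$ and $t\ell_t=O(s\log s)$, level $t$ uses
$$O(t\min\{\log n,\ell_t\})=O(\min\{t\log n,\ s\log s\})$$
tests. The levels with $t\le s\log s/\log n$ use $O(s\log s)$ tests together. There are at most $1+\log(\log n/\log s)$ other levels. This gives $O(sL)$.

Let $x_1<\dots<x_d$ be the defectives. If item 1 fails, then either a short cell is occupied, or $x_{i+1}-x_i\le u-1$ for some $i\le s$. Each gap $x_{i+1}-x_i$ is distributed like $x_1$. So each of these at most $s+1$ events has probability at most $(u-1)d/n\le4\epsilon/s$. Thus item 1 fails with probability at most $8\epsilon$.

The variable $|\mathbf I\cap X_t|$ is hypergeometric, so its variance is at most its mean. The mean is at most $4Kt+8\le5Kt$, and it is at least $Kt/4$ if $X_t\ne X$. By Chebyshev's inequality, the probability that item 2 fails at level $t$ or that $|\mathbf I\cap X_t|>10Kt$ is at most $17/(Kt)$. These probabilities sum to at most $34/K=\eta/2$. The applications of Lemma 2 add at most $\epsilon$. ∎

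*Proof of Theorem 1.* Let $\mathcal E$ be the event that the conclusions of Lemmas 4 and 5 hold. It has probability at least $1-\eta/2-10\epsilon=1-\eta$. We describe the decoder on $\mathcal E$. If any of its steps is impossible, it outputs anything.

The largest level has $2t>s$. So the decoder knows $|C_i\cap\mathbf I|$ for all cells up to the $s$th occupied one, or for all cells if fewer are occupied. It runs the simulated scan, which does not abort, and obtains a record $\rho$. Renumber the sets so that $|A_1|\le\dots\le|A_k|$.

For $j\le k$, let $t$ be the power of two with $t\le j<2t$. By Lemma 4, $u_t\le|A_j|\le u$. By Lemma 5, the $j$th occupied cell among the $C_i$ lies in $X_t$, and the decoder knows the block that contains its only defective. Enlarge this block within its cell to a set $A_j'$ of size $|A_j|$. Let $R'$ be the union of the cells $C_i$ whose counts the simulated scan did not read. Then
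$$|R'|=|R|,\qquad \mathbf I\subseteq A_1'\cup\dots\cup A_k'\cup R',\qquad|\mathbf I\cap A_j'|=1\text{ for all }j .$$
The decoder chooses $\boldsymbol\pi$ uniformly among the permutations that map $R'$ onto $R$ and each $A'_j$ onto $A_j$. It outputs $\boldsymbol\pi^{-1}(o(\rho))$.

Conditioned on everything except $\boldsymbol\pi$, the set $\boldsymbol\pi(\mathbf I)$ is uniform in $\mathrm{Box}(\rho)$. Let $w(\rho)$ be the fraction of this box for which $o(\rho)$ is wrong, and put $w(\rho)=0$ for aborted records. By the symmetry of the problem, the decoder errs with conditional probability $w(\rho)$. By Lemma 3, the expectation of $w(\rho)$ is at most the error of $\mathcal A$ on a uniformly random $d$-set. So the total error is at most $\delta+\eta$.

If the scale is unknown, make the above tests, with $\eta/2$ in place of $\eta$, for every power of two $D\le n$. Add the test $X$ and the estimator of Lemma 1(1) with failure probability $\eta/2$. If $X$ has answer $0$, run $\mathcal A$ with all answers $0$. Otherwise decode at the largest power of two $D\le\min\{\hat d,n\}$. When the estimator succeeds, $D/4\le d\le4D$. ∎

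## 4 The Lower Bound

In this section we prove the following.

**Theorem 2.** *There is a constant $C$ such that, for all sufficiently large $n$ and every integer $s$ with $C\log\log n\le s\le n^{1/10}$, some symmetric problem has the following properties.*

1. *An adaptive algorithm solves it with error $1/10$ and $s$ tests.*
2. *Every non-adaptive algorithm that solves it with error $1/3$ makes $\Omega(s\log s\log n)$ tests.*
3. *At any known scale $D\in[n^{1/4},n^{1/2}/3]$, every non-adaptive algorithm that solves it with error $1/3$ makes $\Omega(s\log s)$ tests.*

Throughout, $q$ is an integer with $\log\log n\le q\le n^{1/10}$, so $q\to\infty$ with $n$. Put
$$k=10^{-8}q,\qquad M=\lceil q^{1/10}\rceil,\qquad\beta=2^{1/(3M)} .$$

### 4.1 The Problem

We regard a subset of $[q]\times[q]$ as a bipartite graph with sides $1$ and $2$.

**Lemma 6.** *For large $q$ there are graphs $G_0,\dots,G_{q-1}\subseteq[q]\times[q]$ such that:*

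1. *all degrees lie between $0.9\sqrt q$ and $1.1\sqrt q$;*
2. *for all $i\ne j$ and all maps $\sigma_1,\sigma_2:[q]\to[q]$, the set $\{(\sigma_1(v),\sigma_2(w)):(v,w)\in G_i\}$ contains at most $3q\log q$ edges of $G_j$.*

*Proof.* Put each pair in each graph independently with probability $q^{-1/2}$. Item 1 holds with probability $1-o(1)$ by Chernoff's bound.

Fix $G_i$ satisfying item 1, and fix the two maps. The number of edges in item 2 is binomial with mean at most $1.1q$. By Chernoff's bound, it exceeds $3q\log q$ with probability at most $2^{-3q\log q}=q^{-3q}$. There are at most $q^{2q+2}$ choices of $i,j,\sigma_1,\sigma_2$. ∎

For an integer $h$, write $G_h$ for $G_{h\bmod q}$. An output of the problem $\mathcal P_q$ consists of an integer $h$, a set $U\subseteq X$, and a map $c=(c_1,c_2):U\to G_h$. We call the edge $c(x)$ the *label* of $x$. A *collision* is a triple $(x,y,a)$ in which $x\ne y$ are defective items of $U$, $a\in\{1,2\}$, and $c_a(x)=c_a(y)$.

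If $d\notin[n^{1/4},n^{1/2}]$, every output is correct. Otherwise an output is correct if:

- **(P1)** $|h-\log_\beta d|\le1$;
- **(P2)** each edge is the label of at most $n/(d\sqrt q)$ items;
- **(P3)** at most $6k$ vertices are endpoints of labels of items of $U$;
- **(P4)** $|I\cap U|\ge k$;
- **(P5)** there are at most $10^{-5}k$ collisions.

The problem is symmetric, with $\phi$ sending $(h,U,c)$ to $(h,\phi(U),c\circ\phi^{-1})$.

**Lemma 7.** *For large $n$, an adaptive algorithm solves $\mathcal P_q$ with error $1/10$ and $O(q)$ tests.*

*Proof.* Assume $n^{1/4}\le d\le n^{1/2}$. By Lemma 1(2), $O(\log\log n+M^2)=O(q)$ tests estimate $d$ within a factor of $\beta^{1/2}$ with probability $0.99$. Rounding gives $h$ satisfying (P1).

Assign disjoint random sets of
$$u=\lfloor2kn/(\beta^hq^{3/2})\rfloor$$
items to the edges of $G_h$. There are enough items, (P2) holds, and $ud/n=(2+o(1))k/q^{3/2}$. For each of the $2q$ vertices, test the items on its edges. Let $U$ consist of the assigned items for which both endpoints have answer $1$.

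Every assigned defective is in $U$. Their number is hypergeometric with mean between $1.7k$ and $2.3k$, so it lies in $[k,3k]$ with probability $1-o(1)$. This gives (P4). It also gives (P3), since each vertex with answer $1$ is an endpoint of the label of a defective.

The expected number of collisions is at most
$$2q\,(1.1\sqrt q\,ud/n)^2\le10k^2/q=10^{-7}k .$$
By Markov's inequality, (P5) fails with probability at most $0.01$. ∎

### 4.2 The Information Needed at One Scale

We use the following form of the pinning lemma [15,16], and include its proof.

**Lemma 8.** *Let $\mathbf b_1,\dots,\mathbf b_n$ be independent bits, and let $\mathbf Z$ be a random variable with $\mathrm{MI}(\mathbf b;\mathbf Z)=T$. There is $t\in[0,1/2]$ such that, when $W$ contains each index independently with probability $t$,*
$$\mathbf E_W\sum_{x\notin W}\mathrm{MI}(\mathbf b_x;\mathbf Z,\mathbf b_W)\le2T,\qquad
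\mathbf E_W\sum_{\substack{x,y\notin W\\x\ne y}}\mathrm{MI}(\mathbf b_x;\mathbf b_y\mid\mathbf Z,\mathbf b_W)\le4T .$$

*Proof.* Let $g(W)=\mathrm{MI}(\mathbf b_W;\mathbf Z)$ and $f(t)=\mathbf E_W\,g(W)$. Take distinct $x,y\notin W$. By independence, $g(W\cup\{x\})-g(W)=\mathrm{MI}(\mathbf b_x;\mathbf Z,\mathbf b_W)$. Adding $y$ to $W$ increases this difference by $\mathrm{MI}(\mathbf b_x;\mathbf b_y\mid\mathbf Z,\mathbf b_W)$.

Differentiating $f$ shows that the two expectations in the lemma equal $(1-t)f'(t)$ and $(1-t)^2f''(t)$. Thus $f$ is nondecreasing and convex, with $f(0)=0$ and $f(1)=T$. It follows that $f'\le2T$ on $[0,1/2]$. Hence $\int_0^{1/2}f''\le2T$, and $f''(t)\le4T$ for some $t\le1/2$. ∎

**Lemma 9.** *Let $n$ be large and let $n^{-3/4}\le p\le n^{-1/2}/3$. Let $\mathcal B$ be a non-adaptive algorithm, with seed $\mathbf r$, that solves $\mathcal P_q$ with error $1/3$ whenever $np\le|I|\le3np$. Let $\mathbf I$ contain each item independently with probability $p$, and let $\mathbf Y$ be the answers to the tests of $\mathcal B$ on $\mathbf I$. Then*
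$$\mathrm H(\mathbf Y\mid\mathbf r)=\Omega(q\log q).$$

*Proof.* **Step 1: one set of answers serves many graphs.** For $m\in[M]$, let $p_m=\beta^{3m}p\le2p$. Choose an independent random set $\mathbf J_m$, with independent items, so that $\mathbf I_m=\mathbf I\cup\mathbf J_m$ contains each item with probability $p_m$.

Since $\mathcal B$ is non-adaptive, its answers on $\mathbf I_m$ are determined by $\mathbf r$, $\mathbf Y$ and $\mathbf J_m$. So is its output $(h_m,U_m,c^m)$ on $\mathbf I_m$. Call $m$ *successful* if:

- (a) $\bigl|\log_\beta(|\mathbf I_m|/(np_m))\bigr|<1/2$;
- (b) the output is correct for $\mathbf I_m$;
- (c) $|\mathbf I\cap U_m|\ge k/3$.

Condition (a) fails with probability $O(M^2/(np))=o(1)$, and it implies $np\le|\mathbf I_m|\le3np$. Given $\mathbf r$ and $\mathbf I_m$, the elements of $\mathbf I_m$ belong to $\mathbf I$ independently with probability $p/p_m\ge1/2$. So by (P4), when (a) and (b) hold, (c) fails with probability $o(1)$. Therefore each $m$ is successful with probability at least $1/2$.

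For successful $m$, (a) and (P1) give $|h_m-3m-\log_\beta(np)|<3/2$. Thus $0<h_{m'}-h_m<3M<q$ for successful $m<m'$. So different successful indices use different graphs from Lemma 6.

Let $\mathbf S$ be the set of successful indices. Put $\mathbf Z=(\mathbf r,\mathbf J_1,\dots,\mathbf J_M,\mathbf Y,\mathbf S)$ and $T=\mathrm{MI}(\mathbf I;\mathbf Z)$. Then $T\le\mathrm H(\mathbf Y\mid\mathbf r)+M\ln2$. It therefore suffices to derive a contradiction from
$$T\le\frac{k\ln q}{4000}.\tag{1}$$

**Step 2: few items are well located, and few pairs repel.** Apply Lemma 8 to the indicators of the events $x\in\mathbf I$. Let $\mathbf W$ be the resulting random set, independent of everything else, and let $\mathbf F=(\mathbf Z,\mathbf W,\mathbf I\cap\mathbf W)$. For distinct $x,y\notin\mathbf W$, put
$$\mu(x)=\Pr[x\in\mathbf I\mid\mathbf F],\qquad\nu(x,y)=\Pr[x,y\in\mathbf I\mid\mathbf F].$$
Put $\mu(x)=0$ for $x\in\mathbf W$, and let the *mass* of a set $A$ be $\mu(A)=\sum_{x\in A}\mu(x)$. The following notions are determined by $\mathbf F$.

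- An item $x$ is *heavy* if $\mu(x)>q^{1/10}p$. It is *light* if $0<\mu(x)\le q^{1/10}p$.
- For light $x$, let $N(x)$ be the set of light $y\ne x$ with $\nu(x,y)\le\mu(x)\mu(y)/2$.
- A light item $x$ is *crowded* if $\mu(N(x))>\ln^2q$.

Let $\psi(z)=z\ln z-z+1\ge0$. The relative entropy of a distribution $P$ with respect to $P'$ is $\sum_\omega P'(\omega)\psi(P(\omega)/P'(\omega))$, so it is at least any one of these terms.

For heavy $x$, the relative entropy of its conditional law with respect to its prior is therefore at least $p\,\psi(\mu(x)/p)\ge\mu(x)(\ln q)/20$. For $y\in N(x)$, the relative entropy of their conditional joint law with respect to the product of its marginals is at least $\mu(x)\mu(y)\psi(1/2)\ge\mu(x)\mu(y)/8$. Lemma 8 now gives
$$\mathbf E\,\mu(\text{heavy})\le\frac{40T}{\ln q},\qquad
\mathbf E\sum_{x\text{ light}}\mu(x)\mu(N(x))\le32T,\qquad
\mathbf E\,\mu(\text{crowded})\le\frac{32T}{\ln^2q},\tag{2}$$
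where the third bound follows from the second.

**Step 3: each successful index forces many pairs to repel.** For $m\in\mathbf S$, light $x\in U_m$, and $a\in\{1,2\}$, define the *star*
$$B_{m,a}(x)=\{y\in U_m:\ y\text{ is light and }c^m_a(y)=c^m_a(x)\}.$$
Let $\theta=1/500$. Call a light item $x\in U_m$ *$m$-good* if it is not crowded and $\mu(B_{m,a}(x)\cap N(x))\ge\theta$ for both values of $a$. If $m\notin\mathbf S$, no item is $m$-good.

The set $\mathbf W$ is independent of $(\mathbf I,\mathbf Z)$ and contains each item with probability at most $1/2$. So (c) gives
$$\mathbf E\bigl[\mathbf 1_{m\in\mathbf S}\,\mu(U_m)\bigr]=\mathbf E\bigl[\mathbf 1_{m\in\mathbf S}\,|(\mathbf I\cap U_m)\setminus\mathbf W|\bigr]\ge\frac k6\Pr[m\in\mathbf S].\tag{3}$$

Fix a value of $\mathbf F$ with $m\in\mathbf S$. By (P3), the stars of mass less than $3\theta$ have total mass at most $18\theta k$.

Now suppose that $\mu(B_{m,a}(x))\ge3\theta$ but $\mu(B_{m,a}(x)\cap N(x))<\theta$. Since $\mu(x)\le q^{1/10}p\le\theta$, the items of this star outside $N(x)\cup\{x\}$ have mass at least $\theta$. By the definition of $N(x)$,
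$$\sum_{y\in B_{m,a}(x)\setminus\{x\}}\nu(x,y)\ge\frac{\theta\mu(x)}2 .$$
Summed over all $x$ and $a$, the left side is at most the conditional expected number of collisions of $\mathbf I$ under $c^m$. This is at most $10^{-5}k$, because $\mathbf I\subseteq\mathbf I_m$ and $\mathbf F$ records that (P5) holds. So these items $x$ have total mass at most $2\cdot10^{-5}k/\theta=k/100$.

Every item of $U_m$ with positive mass that is not $m$-good is heavy, crowded, or in one of these two classes. Since $18\theta+1/100\le1/12$, inequalities (1)–(3) give
$$\mathbf E\,\mu(m\text{-good})\ge\frac k{12}\Pr[m\in\mathbf S]-\frac{72T}{\ln q}\ge\frac k{48}.\tag{4}$$

Give a triple $(x,y,z)$ the weight $\mu(x)\mu(y)\mu(z)$, and write $\mu^3$ for the total weight of a set of triples. Let
$$\mathcal T=\{(x,y,z):\ x\text{ is light and not crowded, and }y,z\in N(x)\}.$$
For $m\in\mathbf S$, let $\mathcal T_m$ consist of the triples of $\mathcal T$ with $x\in U_m$, $y\in B_{m,1}(x)$ and $z\in B_{m,2}(x)$. For $m\notin\mathbf S$, let $\mathcal T_m=\emptyset$. By (1), (2) and (4),
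$$\mathbf E\,\mu^3(\mathcal T)\le32T\ln^2q\le k\ln^3q,\qquad\mathbf E\,\mu^3(\mathcal T_m)\ge\frac{\theta^2k}{48}.\tag{5}$$

**Step 4: different graphs share few triples.** Fix $\mathbf F$ and distinct $m,m'\in\mathbf S$. By (a) and (P2), each edge is the label of at most $1/(p\sqrt q)$ items in either output. So the light items with a given label have mass at most $q^{-2/5}$, and each star has mass at most $2q^{1/10}$.

We can therefore choose independent random maps $\sigma_1,\sigma_2:[q]\to[q]$ such that, for all $a,v,v'$,
$$\Pr[\sigma_a(v)=v']\ge\frac{\mu\{\text{light }y\in U_m\cap U_{m'}:\ c^m_a(y)=v,\ c^{m'}_a(y)=v'\}}{2q^{1/10}} .$$
Indeed, for fixed $a$ and $v$, the right sides sum to at most $1$.

Call a light $x\in U_m\cap U_{m'}$ *matched* if $\sigma_a(c^m_a(x))=c^{m'}_a(x)$ for both values of $a$. Then
$$\Pr[x\text{ is matched}]\ge\frac1{4q^{1/5}}\prod_{a=1}^2\mu\bigl(B_{m,a}(x)\cap B_{m',a}(x)\bigr).$$
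By Lemma 6(2), for any choice of the maps, the matched items have at most $3q\log q$ different labels under $c^{m'}$. Their mass is thus at most $3q\log q\cdot q^{-2/5}$. Multiplying the last display by $\mu(x)$ and summing over $x$, we get
$$\mu^3(\mathcal T_m\cap\mathcal T_{m'})\le12\,q^{4/5}\log q.\tag{6}$$

Finally, $\mathcal T$ contains every $\mathcal T_m$. Bonferroni's inequality, (5) and (6) give
$$k\ln^3q\ \ge\ M\,\frac{\theta^2k}{48}-12M^2q^{4/5}\log q .$$
The first term on the right is $\Theta(q^{11/10})$, while the other two terms are $O(q\log^3q)$. This is a contradiction for large $q$. ∎

### 4.3 Summing over the Scales

*Proof of Theorem 2.* Take $\mathcal P_q$ with $q=\lceil s/C\rceil$. For a large enough constant $C$, Lemma 7 gives item 1. Item 3 follows from Lemma 9 with $p=D/n$, since each answer has entropy at most $\ln2$.

For item 2 we use the summation argument of [5]. Suppose $\mathcal B$ makes $s'$ tests, and write $p=1-e^{-t}$. A fixed test $Q$ has answer $0$ with probability $e^{-t|Q|}$. Let $\mathrm H_2$ be the binary entropy function. For nonempty $Q$,
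$$\int_0^\infty\mathrm H_2(e^{-t|Q|})\,\frac{dt}t=\int_0^\infty\mathrm H_2(e^{-z})\,\frac{dz}z=:\kappa<\infty .$$
By subadditivity of entropy, averaged over the seed, $\int_0^\infty\mathrm H(\mathbf Y\mid\mathbf r)\,dt/t\le\kappa s'$.

By Lemma 9, $\mathrm H(\mathbf Y\mid\mathbf r)=\Omega(q\log q)$ for every $t\in[2n^{-3/4},n^{-1/2}/3]$. This interval has measure $\Omega(\log n)$ under $dt/t$. Hence $s'=\Omega(q\log q\log n)=\Omega(s\log s\log n)$. ∎

Combining Theorem 1 with Theorem 2 for $s=\lfloor n^{1/10}\rfloor$ answers our question.

**Corollary 1.** *For a symmetric problem $\mathcal P$ on $n$ items, let $\mathrm{Ad}(\mathcal P)$ be the least number of adaptive tests that solve it with error $1/10$. Let $\mathrm{NA}(\mathcal P)$ be the least number of non-adaptive tests that solve it with error $1/3$. Then*
$$\max_{\mathcal P}\ \frac{\mathrm{NA}(\mathcal P)}{\max\{2,\mathrm{Ad}(\mathcal P)\}}=\Theta(\log^2n).$$
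*If both numbers are taken at a known scale $D$, the maximum over $\mathcal P$ and $D$ is $\Theta(\log n)$.*

## 5 Conclusion

For randomized algorithms with constant error, adaptivity saves a factor of at most $O(\log^2n)$ on a symmetric group testing problem, and this factor is attained. One logarithm is the cost of not knowing the scale of $d$. The other remains when the scale is known, because nearby values of $d$ can call for tests with incompatible intersection patterns.

Three questions remain open. When $s=n^{o(1)}$, our bounds differ by the factor $\log(2\log n/\log s)=O(\log\log n)$, and we do not know which is right. Our lower bound relies on uncertainty about $d$, so it does not settle the case in which $d$ is known exactly. Finally, we know of no previously studied symmetric problem whose gap exceeds $O(\log n)$.
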